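# NONLINEAR SPARSE COMPONENT ANALYSIS: RANDOM OVERCOMPLETE MIXTURES ARE NEARLY IDENTIFIABLE THROUGH ANY HOMEOMORPHISM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study mixtures $x=f(As)$, where $A$ is a random $m\times n$ matrix with $m\ge3$, the source vector $s$ runs through all vectors with at most $m-1$ nonzero entries, and $f$ is an unknown homeomorphism. Neither smoothness of $f$ nor independence of the sources is assumed.

We prove that, among models with at most $n$ sources, the set of observations determines $As$ up to one linear map, a positive gain for each sample, and a small angular error. Error bounds for the matrix and for the relative source amplitudes follow. For fixed $m$ the angular error is $n^{-(m-1)+o(1)}$, and this exponent is optimal. For large $m$, $n\ge2m$ and uniformly distributed columns it is at most $\exp(-cm^{1/3})$. If only $k$ sources can be active at once, $2\le k\le m-2$, the relative amplitudes cannot be recovered. For fixed $m$ and bi-Lipschitz maps we also prove a version for polynomially many samples with inverse polynomial noise.

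## 1. INTRODUCTION

A long-standing aim of blind source separation (BSS) is to undo a mixture that has passed through an unknown nonlinearity:

$$x=f(As),\qquad A\in\mathbb R^{m\times n}.\tag{1}$$

Independence of the sources does not make this possible [2]. Known positive results make one of the following concessions:

1) an auxiliary variable is observed together with $x$ [3];

2) $f$ is restricted, for example to act coordinatewise [4], to have a sparse Jacobian [5], or to be piecewise linear with Gaussian sources [6];

3) only the cells of a grid are recovered, where the grid consists of assumed jumps in the source density and $f$ is a diffeomorphism [7].

An example in [6], with $n=m$, shows that sparseness alone is also insufficient.

For linear $f$, Georgiev, Theis and Cichocki [1] treated the overcomplete case $n>m$ with at most $m-1$ active sources. The data then lie on the $\binom n{m-1}$ hyperplanes spanned by columns of $A$. The sources can be recovered everywhere except on the null set where these hyperplanes cross.

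We show that this exceptional set calibrates the nonlinearity. A homeomorphism can bend the hyperplanes, but it preserves the pattern of their crossings. For a random matrix with enough columns, this pattern fixes the hyperplanes almost exactly, and it locates the direction of every sample. Thus a surplus of sources gives approximate identifiability, up to a gain per sample, for all homeomorphisms $f$.

The closest earlier idea is that of [7], where walls that survive the mixing identify the cell containing a sample. Here the walls come from sparseness itself, and they determine linear structure as well as cells. The proof is a quantitative form of the fundamental theorem of projective geometry, and its reduction to an additive functional equation is classical. Related rigidity theorems are known for limits of order types [8], and for grids and specially constructed configurations (see [9] and its references). Our hyperplanes are random and strongly dependent, and using only their density would give half of the optimal exponent.

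Section 2 states the main results, which are proved in Sections 3 and 4. Section 5 contains the lower bounds and the case of finite noisy data.

## 2. NONLINEAR BLIND SOURCE SEPARATION

Let $n\ge m\ge3$, $M=\binom n{m-1}$ and $[z]=z/|z|$. For a matrix $B$ with $m$ rows, let $\Sigma(B)$ be the set of all $Bs$ such that $s$ has at most $m-1$ nonzero entries. For a set $I$ of $m-1$ indices, $H_I$ is the span of the columns of $A_I$. We assume:

**A1)** $A$ has unit columns $a_i$ and is *generic*. This means that any $m$ columns are independent, and that a determinant of $m$ normals to the $H_I$ vanishes only if it vanishes identically in $A$. Almost every matrix is generic.

**A2)** The source vector takes all values with at most $m-1$ nonzero entries.

**A3)** $f$ is a homeomorphism of $\Sigma(A)$ onto the data set $\mathcal X\subset\mathbb R^p$.

A *representation* of $\mathcal X$ is a pair $(g,B)$ with the following properties: $B$ has $m$ rows and at most $n$ columns, $g$ is a homeomorphism of $\Sigma(B)$ onto its image, and $\mathcal X$ is a relatively closed subset of this image. Closedness is automatic if $\mathcal X$ is the whole image or if $f$ is a homeomorphism of $\mathbb R^m$. The matrix $B$ need not be generic. We write $\phi=g^{-1}\circ f$.

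### 2.1. Identification of the matrix and the nonlinearity

A linear map can always be moved from $A$ into $f$. Each ray of $\Sigma(A)$ can also be stretched along itself. So only directions can be identified, up to a linear map.

**Definition 1.** $A$ is *$\epsilon$-identifiable* if the following holds for every $f$ and every representation $(g,B)$. The matrix $B$ has $n$ columns, any $m$ of them independent. After a permutation of these columns, $\phi$ fixes $0$, maps each $a_i$ to a multiple of $b_i$, and maps each $H_I$ onto the span of $B_I$. Moreover, there is an invertible matrix $T$ with

$$\big|[T\phi(z)]-[z]\big|\le\epsilon\qquad\text{for all nonzero }z\in\Sigma(A).\tag{2}$$

**Theorem 1 (Identifiability through a homeomorphism).**

*(a) Many sources. Fix $m\ge3$ and $\delta>0$. Let $a_1,a_2,\dots$ be independent, with a common density on the unit sphere that is bounded above and bounded away from zero. Almost surely, for all large $n$, the matrix with columns $a_1,\dots,a_n$ is $\epsilon$-identifiable with*
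$$\epsilon=n^{-(m-1)+\delta}.$$

*(b) Many mixtures. There are absolute constants $c,C>0$ with the following property. Let the columns be independent and uniform on the sphere, and suppose that $d=\min\{m,(n-m)^{1/3}\}\ge C\log m$. With probability at least $1-C/m$, the matrix is $\epsilon$-identifiable with $\epsilon=e^{-cd}$.*

### 2.2. Recovery of the sources

**Theorem 2 (Source recovery).** *Let $A$ be $\epsilon$-identifiable and let $(g,B)$ be a representation. Absorb $T$ into $B$ and $g$, and scale the columns so that $b_i=[\phi(a_i)]$. Then $|b_i-a_i|\le\epsilon$ for all $i$.*

*For almost every $s$ supported on $I$, the equation $g(Bs')=f(As)$ has exactly one solution with at most $m-1$ nonzero entries, and it is supported on $I$. If $\sigma_{\min}(A_I)\ge2\sqrt m\,\epsilon$, then for some $\lambda>0$*
$$|\lambda s'-s|\le\frac{4\sqrt m\,\epsilon}{\sigma_{\min}(A_I)}\,|s|.$$

**Proof.** The first claim is (2) with $z=a_i$. For almost every $s$, the point $z=As$ lies on no hyperplane other than $H_I$. Then $\phi(z)$ lies only on the span of $B_I$, which gives uniqueness.

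Put $\lambda=|z|/|\phi(z)|$. By (2), $|\lambda Bs'-As|\le\epsilon\sqrt m\,|s|$. Also $\|B_I-A_I\|\le\epsilon\sqrt m$. Hence $|B(\lambda s'-s)|\le2\epsilon\sqrt m\,|s|$ and $\sigma_{\min}(B_I)\ge\sigma_{\min}(A_I)/2$. ∎

Note that the distribution of $\sigma_{\min}(A_I)$ does not depend on $n$.

## 3. TOPOLOGY OF THE DATA SET

The components of $\mathbb R^m\setminus\Sigma(B)$ are the *chambers* of $B$. If $B$ has rank $m$, then $\Sigma(B)$ is an arrangement of hyperplanes. Its *facets* are the components of the set of points lying on exactly one hyperplane. The *chamber graph* has a vertex for each chamber and an edge for each facet.

We describe an arrangement by its unit normals, two for each hyperplane. Given an odd bijection $\nu\mapsto\nu'$ between the normals of two arrangements, write $z\sim y$ if
$$\operatorname{sgn}\langle\nu,z\rangle=\operatorname{sgn}\langle\nu',y\rangle\quad\text{for all }\nu.$$
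The bijection is an *equivalence* if every $z$ is related to some $y$ and conversely.

We use four classical facts. The first three concern arrangements whose normals span $\mathbb R^m$.

**F1)** The numbers of chambers and facets depend only on which sets of normals are linearly dependent [10].

**F2)** Every isomorphism of chamber graphs is induced by an equivalence [11, Section 4.2].

**F3)** A chamber graph is the graph of an $m$-dimensional zonotope, so it is 3-connected [12]. An edge bijection between 3-connected graphs that preserves disconnecting sets in both directions is induced by an isomorphism [13].

**F4)** Homeomorphic closed subsets of $\mathbb R^m$ have equally many complementary components (Alexander duality).

**Lemma 1.** *Let $A$ be generic. Suppose that $B$ has at most $n$ columns and at least as many chambers as $A$. Then $B$ has $n$ columns, any $m$ of them independent. The two chamber graphs have equally many vertices and equally many edges.*

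**Proof.** Since $B$ has more than two chambers, it has rank $m$. Pad $B$ with zero columns to $n$ columns, and perturb it slightly to a generic $\tilde B$. Choose one spanning set of columns for each hyperplane of $B$. The sign vector of each chamber persists when these hyperplanes are perturbed.

If $B$ had fewer than $M$ hyperplanes, then $\tilde B$ would have further hyperplanes, and so strictly more chambers than $B$. But by F1, $\tilde B$ has as many chambers as $A$. So $B$ spans $M$ distinct hyperplanes, which is the first claim.

It also follows that $B$ and $\tilde B$ have the same chamber sign vectors, and hence the same graph. Now apply F1 again. ∎

From now on, "$B$ is equivalent to $A$" includes that $B$ has $n$ columns, any $m$ of them independent.

**Lemma 2.** *If $B$ is equivalent to $A$, then $a_i\sim b_i$ for all $i$, after a permutation and sign changes of the columns of $B$. Consequently $H_I$ corresponds to the span of $B_I$.*

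**Proof.** Consider a matrix in which any $m$ columns are independent. We claim that every $z\ne0$ lies outside at least $\binom{n-1}{m-1}$ of its hyperplanes, with equality exactly when $z$ is parallel to a column. This describes the columns by their sign vectors, and so proves the lemma.

The claim is clear if $m=1$ or $n=m$. Otherwise choose a column $a$ not parallel to $z$, and use induction. Deleting $a$ shows that $z$ avoids at least $\binom{n-2}{m-1}$ hyperplanes not containing $a$. Projecting along $a$ shows that it avoids at least $\binom{n-2}{m-2}$ hyperplanes containing $a$. The sum is $\binom{n-1}{m-1}$. Equality in the first count forces $z$ to be parallel to a column, and the columns attain the bound. ∎

**Lemma 3.** *For every representation, $B$ is equivalent to $A$, and $z\sim\phi(z)$ for all $z\in\Sigma(A)$.*

**Proof.** The set $Z=\phi(\Sigma(A))$ is closed. By F4, its complement has as many components as $A$ has chambers, and each component contains a chamber of $B$. By Lemma 1, each contains exactly one. A small ball around a point of $\Sigma(B)\setminus Z$ would join two chambers. Hence $Z=\Sigma(B)$.

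By invariance of domain, an arrangement is locally a manifold exactly at the points lying on a single hyperplane. So $\phi$ maps facets bijectively to facets.

A set of facets disconnects the chamber graph if and only if the closure of its union separates $\mathbb R^m$. This is because a path in an open set can be moved off all subspaces of codimension two. By F4, $\phi$ and its inverse preserve this property. By F3 and F2, the bijection of facets is induced by an equivalence.

Finally, the sign vector of $z\in\Sigma(A)$ is determined by the facets whose closures contain $z$. Indeed, a hyperplane contains $z$ exactly when it contains one of these facets, and the remaining signs are those of any one of them. Hence $z\sim\phi(z)$. ∎

## 4. RIGIDITY OF THE HYPERPLANES

By Lemmas 2 and 3, Theorem 1 is a consequence of the following statement.

**Theorem 3 (Rigidity).** *In both cases of Theorem 1, with the same $\epsilon$ and the same probability, the following holds. For every equivalence between $A$ and a matrix $B$ there is an invertible $T$ such that $|[Ty]-[z]|\le\epsilon$ whenever $z\sim y$ and $z\ne0$.*

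### 4.1. Deterministic conditions

In this subsection the implied constants are absolute and $\epsilon$ is small.

Apply linear maps so that $a_i=b_i=e_i$ for $i\le m$. Then the coordinates of $\nu$ and $\nu'$ have the same signs. So do those of $z$ and $y$ whenever $z\sim y$. Write $\nu_V$ for the orthogonal projection of $\nu$ on a subspace $V$. If $V$ is a coordinate subspace, the nonzero projections define arrangements in $V$, and $[\nu_V]\mapsto[\nu'_V]$ is an equivalence between them.

Consider a coordinate 3-space. For each normal in it with positive coordinates put
$$u(\nu)=\Big(\log\frac{\nu_2}{\nu_3},\ \log\frac{\nu_3}{\nu_1},\ \log\frac{\nu_1}{\nu_2}\Big).$$
Let $P$ be the set of these points. It lies in the plane $u_1+u_2+u_3=0$.

We have $u_3(\nu)<u_3(\xi)$ if and only if some $z$ with coordinate signs $(+,-,0)$ satisfies $\langle\nu,z\rangle<0<\langle\xi,z\rangle$. So the equivalence preserves the order of the values $u_3$, and likewise of $u_1$ and $u_2$. By interpolation there are continuous, strictly increasing functions $\psi_i$ with $u_i(\nu')=\psi_i(u_i(\nu))$. They satisfy

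$$\psi_1(u_1)+\psi_2(u_2)+\psi_3(u_3)=0\qquad\text{for all }u\in P.\tag{3}$$

We regard $\psi$ as a function on $\Omega=\{1,2,3\}\times[-1,1]$, and $\|\cdot\|$ denotes the supremum norm there. Let $\mathcal L$ be the space of functions $\ell_i(t)=\gamma t+c_i$ with $c_1+c_2+c_3=0$.

**Definition 2.** The set $P$ is *$\epsilon$-rigid* if every continuous, strictly increasing solution of (3) satisfies $\|\psi-\ell\|\le\gamma\epsilon$ for some $\ell\in\mathcal L$ with slope $\gamma>0$.

Put $\tau=10^{-3}$. An arrangement is *$\epsilon$-fine* if for every orthonormal pair $z,\omega$ it has a normal $\nu$ with $\angle(\nu,\omega)\le\tau$ and $0<\langle\nu,z\rangle\le\epsilon$.

Fineness is used as follows. Let $z\sim y$ be unit vectors, and write $y=\alpha z+w$ with $w\perp z$. Let $\omega\perp z$ be a unit vector, and suppose that $|\nu'-\nu|\le\epsilon'$ for all normals within angle $\tau$ of $\pm\omega$. The normal given by Definition 2 has $\langle\nu',y\rangle>0$, so $\langle\nu,w\rangle\ge-\epsilon-\epsilon'$. Using both $\omega$ and $-\omega$, we get

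$$|\langle\omega,w\rangle|\le\tau|w|+\epsilon+\epsilon'.\tag{4}$$

**Lemma 4.** *Suppose that in a coordinate 3-space the first arrangement is $\epsilon$-fine and $P$ is $\epsilon$-rigid. After a positive diagonal change of coordinates in the second arrangement, $|\nu'-\nu|=O(\epsilon)$ for all normals in this space, and $|y-z|=O(\epsilon)$ for all unit vectors $z\sim y$ in it.*

**Proof.** Scale the coordinates so that all $c_i=0$. Let $U$ be the set of positive normals with all $|u_i|\le1$, and put $q(\nu)=(\nu_1/\nu_3,\nu_2/\nu_3)$. By rigidity, for $\nu\in U$,
$$q(\nu')=\tilde q^{\,\gamma}\ \text{(coordinatewise)},\qquad\text{where }\tilde q=q(\nu)+O(\epsilon).$$

*The exponent.* By fineness there are normals $\nu^0,\nu^1$ within angle $\tau$ of $(3,5,4)$ and $(5,3,4)$. Let $z$ be a unit vector orthogonal to both. Fineness at $\pm z$ gives normals $\nu^\pm$ whose points $q^\pm$ lie near the midpoint of the segment $q^0q^1$, on opposite sides of it, and within $O(\epsilon)$ of it.

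Take $y$ with $z\sim y$. The quantity $\langle\nu',y\rangle/\nu'_3$ is an affine function of $q(\nu')$. It shows that the images of $q^+$ and $q^-$ lie on opposite sides of the line through the images of $q^0$ and $q^1$. This line has negative slope.

Now $\tilde q^\pm=\theta\tilde q^0+(1-\theta)\tilde q^1+O(\epsilon)$ for some $\theta=\theta^\pm\in[1/3,2/3]$. In each coordinate, the power mean
$$\big(\theta(\tilde q^0)^\gamma+(1-\theta)(\tilde q^1)^\gamma\big)^{1/\gamma}$$
increases with $\gamma$, and its derivative is bounded below near $\gamma=1$. If $\gamma>1+C\epsilon$ with $C$ large, this mean exceeds $\tilde q^\pm$ in both coordinates, so both images lie below the line. If $\gamma<1-C\epsilon$, both lie above it. Hence $\gamma=1+O(\epsilon)$, and $\nu'=\nu+O(\epsilon)$ on $\pm U$.

*The other normals.* The set $U$ contains all normals within angle $0.2$ of $\omega_0=[(1,1,1)]$. Let $z$ lie in the band $|\langle z,\omega_0\rangle|\le0.05$. Then (4) applies to all $\omega$ on an arc of length $0.1$ in $z^\perp$. One of these has $|\langle\omega,w\rangle|\ge0.04|w|$, so $|w|=O(\epsilon)$. Thus $y=\pm z+O(\epsilon)$, and the coordinate signs exclude the minus sign.

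For an arbitrary normal $\nu$, the band contains an arc of $\nu^\perp$ of length $0.1$. For $z$ on this arc we have $\langle\nu',y\rangle=0$, and hence $\langle\nu',z\rangle=O(\epsilon)$. So $\nu'=\pm\nu+O(\epsilon)$, and again the sign is plus. Now (4) applies to every $z$, with $\omega=[w]$. ∎

**Lemma 5.** *If the hypotheses of Lemma 4 hold in every coordinate 3-space, then after one positive diagonal change of coordinates $|\nu'-\nu|=O(\sqrt m\,\epsilon)$ for all normals in $\mathbb R^m$.*

**Proof.** Let $D_V$ be the diagonal matrix given by Lemma 4 in $V$. Choose $y^{ij}$ with $e_i+e_j\sim y^{ij}$, and scale the coordinates so that each $y^{1j}$ has two equal nonzero entries. Whenever $V$ contains $e_i$ and $e_j$,
$$(D_V)_{ii}/(D_V)_{jj}=(1+O(\epsilon))\,y^{ij}_j/y^{ij}_i.$$
The triple $\{1,i,j\}$ shows that the right side is $1+O(\epsilon)$. So every $D_V$ may be replaced by the identity.

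If $\nu_i$ is a largest coordinate of $\nu$ in absolute value, we obtain $\nu'_j/|\nu'_i|=\nu_j/|\nu_i|+O(\epsilon)$ for all $j$. ∎

To prove that $P$ is rigid we use the following operator on $C(\Omega)$:
$$(K\Delta)_i(t)=\sum_{j\ne i}2\int_{-1/4}^{1/4}\Delta_j(-t/2+v)\,dv.$$
It is compact by the Arzelà–Ascoli theorem. A solution of $\Delta=-K\Delta$ is smooth and satisfies $\|\Delta''\|\le\frac12\|\Delta''\|$, so its components are affine. Substitution then gives $\ker(I+K)=\mathcal L$. Since $I+K$ has closed range,

$$\operatorname{dist}(\Delta,\mathcal L)\le C\|(I+K)\Delta\|.\tag{5}$$

### 4.2. Many sources

Assume $\delta<1/2$, and put $\epsilon=1/\lceil n^{m-1-\delta}\rceil$ and $\zeta=n^{-\delta/4}$. As $\delta$ is arbitrary, an error bound $O(\epsilon)$ is enough.

Condition on $a_1,\dots,a_m$ and use the coordinates of Section 4.1. Constants may now depend on these columns, on $m$ and $\delta$, and on the density. The directions of the other columns have a density bounded away from zero, so their law is a mixture with a uniform component. Condition on which columns are drawn from this component. Almost surely they make up a positive fraction of all columns. Divide them into a fixed number of *groups*, each of size proportional to $n$.

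**A variance bound.** For an even function $F$ on the sphere, let $\hat F$ be its average over the normals of all hyperplanes spanned within one group. Then $\mathbb E\hat F=\mathbb EF(\nu)$ with $\nu$ uniform. We claim that if $F$ vanishes outside a strip $|\langle\nu,z\rangle|\le C\epsilon$, where $|z|=1$, then

$$\operatorname{Var}\hat F\le Cn^{-\delta}\epsilon\ \mathbb EF(\nu)^2.\tag{6}$$

As usual for U-statistics [14], the covariance of two terms sharing $j$ columns is the variance of the conditional mean given these columns. It increases with $j$. Therefore
$$\operatorname{Var}\hat F\le Cn^{-(m-1)}\,\mathbb EF(\nu)^2+Cn^{-1}\,\mathbb EF(\nu)F(\tilde\nu),$$
where $\nu,\tilde\nu$ are independent uniform points of the great circle orthogonal to $m-2$ random columns.

Given $\nu$, we have $\tilde\nu=\nu\cos\theta+\xi\sin\theta$, with independent uniform $\theta$ and uniform unit $\xi\perp\nu$. If both points lie in the strip, then $|\langle\xi,z\rangle\sin\theta|\le2C\epsilon$. Given $\nu$ in the strip, this has probability $O(\epsilon\log n)$. The inequality $2ab\le a^2+b^2$ now gives $\mathbb EF(\nu)F(\tilde\nu)\le C\epsilon\log n\ \mathbb EF(\nu)^2$, and (6) follows.

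**Fineness.** Fix $z,\omega$. Let $F$ indicate that $\nu$ or $-\nu$ satisfies $\angle(\nu,\omega)\le\tau/2$ and $\epsilon/3\le\langle\nu,z\rangle\le2\epsilon/3$. Its mean is of order $\epsilon$. By (6) and Chebyshev's inequality, a group has no such normal with probability $O(n^{-\delta})$. All of $R$ groups fail with probability $O(n^{-R\delta})$.

Take a union bound over an $\epsilon/4$-net of pairs $z,\omega$, with $R$ a large constant. By the Borel–Cantelli lemma, the arrangement is almost surely $\epsilon$-fine for large $n$. It is then $2\epsilon$-fine in every coordinate 3-space.

**Rigidity.** Fix a coordinate 3-space. The points of $P$ are typically about $M^{-1/2}$ apart, which is far more than $\epsilon$. We therefore use (3) repeatedly, to compare a single value of $\psi$ with more and more widely spread averages.

Divide $\Omega$ into *bins* of length $\epsilon$. A *step function* is constant on bins. We write $\langle\mu,\Delta\rangle=\int_\Omega\mu\Delta$, and $\|\cdot\|_1$, $\|\cdot\|_2$ for the Lebesgue norms. For an increasing solution $\psi$ of (3) and any $\ell\in\mathcal L$ with slope $\gamma$, put
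$$\Delta=\psi-\ell,\qquad\mathcal E=|\gamma|\epsilon+\zeta\|\Delta\|.$$

**Lemma 6.** *Let $\mu\ge0$ be a step function and let $\sigma=\pm1$. With probability $1-O(\zeta)$, one group determines a step function $\mu^*\ge0$ such that, simultaneously for all $\psi$ and $\ell$:*

*(i) $\|\mu^*\|_1\le3\|\mu\|_1$ and $\|\mu^*\|_2\le C\|\mu\|_1+\zeta\|\mu\|_2$;*

*(ii) $\sigma\langle\mu,\Delta\rangle\le-\sigma\langle\mu^*,\Delta\rangle+C\mathcal E\|\mu\|_1$;*

*(iii) $\sigma\langle\mu,(I+K)\Delta\rangle\le C\mathcal E\|\mu\|_2$.*

*If $\mu=\epsilon^{-1}1_\beta$ for a bin $\beta$, then $\langle\mu,\Delta\rangle$ in (ii) may be replaced by any value of $\Delta$ on $\beta$.*

**Proof.** Extend $u$ evenly to normals with three negative coordinates. For uniform $\nu$, the point $u(\nu)$ has a smooth positive density on its plane. So for $i=1,2,3$ there is a bounded even weight $\rho_i\ge0$ with the following property. Under $\rho_i(\nu)\,d\nu$, the coordinate $u_i$ is distributed by Lebesgue measure on $[-1.1,1.1]$, and given $u_i$ the other two coordinates are $-u_i/2\pm v$, with $v$ uniform on $[-1/4,1/4]$.

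Put $w_i(\nu)=\rho_i(\nu)\,\mu_i(u_i-\sigma\epsilon)$, where $\mu_i=0$ outside $[-1,1]$. If $w_i(\nu)\ne0$, let $\beta_j$ be the bin containing $(j,u_j-\sigma\epsilon)$, for $j=1,2,3$. Define $\mu^0$ and $\mu^*$ as the averages over the group of
$$\epsilon^{-1}\sum_iw_i1_{\beta_i}\qquad\text{and}\qquad\epsilon^{-1}\sum_iw_i\sum_{j\ne i}1_{\beta_j},$$
respectively. Note that $\|\mu^*\|_1=2\|\mu^0\|_1$.

Any points $t_j\in\beta_j$ satisfy $0\le\sigma(u_j-t_j)\le2\epsilon$. By (3) and monotonicity, $\sigma\sum_j\psi_j(t_j)\le0$. Hence $\sigma\sum_j\Delta_j(t_j)\le6|\gamma|\epsilon$. Averaging gives

$$\sigma\langle\mu^0+\mu^*,\Delta\rangle\le6|\gamma|\epsilon\|\mu^0\|_1.\tag{7}$$

By construction, $\mathbb E\mu^0=\mu$ and $\mathbb E\mu^*\le C\|\mu\|_1$ pointwise. A uniform density on an interval of length $1/2$ changes by $O(\epsilon)$ in $L^1$ when it is shifted by $O(\epsilon)$ and averaged over bins. Therefore

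$$|\langle\mathbb E\mu^*,\Delta\rangle-\langle\mu,K\Delta\rangle|\le C\epsilon\|\mu\|_1\|\Delta\|.\tag{8}$$

The value of $\mu^0$ or $\mu^*$ on a bin $\beta$ has the form $\hat F_\beta$. The function $F_\beta$ vanishes outside a strip of width $O(\epsilon)$, since one ratio of coordinates of $\nu$ is confined to an interval of that length. For $\mu^0$ we have $\mathbb EF_\beta^2\le C\mu(\beta)^2/\epsilon$. For $\mu^*$ we have $\sum_\beta\mathbb EF_\beta^2\le C\|\mu\|_2^2/\epsilon^2$. So (6) gives
$$\mathbb E\|\mu^0-\mu\|_1\le C\zeta^2\|\mu\|_1,\qquad\mathbb E\|\mu^*-\mathbb E\mu^*\|_2^2\le C\zeta^4\|\mu\|_2^2.$$

By Markov's inequality, with probability $1-O(\zeta)$,
$$\|\mu^0-\mu\|_1\le\zeta\|\mu\|_1,\qquad\|\mu^*-\mathbb E\mu^*\|_2\le\zeta\|\mu\|_2.$$
This implies (i). With (7) it implies (ii), and (ii) with (8) implies (iii). For the last claim, keep the point of $\beta$ fixed instead of averaging it in (7). ∎

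We apply the lemma in $h+1$ rounds, where $h=\lceil2m/\delta\rceil$. Each round has $R$ fresh groups, and each application uses the first of them that succeeds. There will be only polynomially many applications. So for a large constant $R$, almost surely all of them succeed for large $n$.

Start from $\mu_0=\epsilon^{-1}1_\beta$, for any bin $\beta$ and either sign $\sigma$. Put $\mu_{k+1}=\mu_k^*$, using the sign $(-1)^k\sigma$. By (i),
$$\|\mu_h\|_2\le C+\zeta^h\epsilon^{-1/2}\le C'.$$
By (ii), every value of $\sigma\Delta$ on $\beta$ is at most $(-1)^h\sigma\langle\mu_h,\Delta\rangle+C\mathcal E$. Applying (iii) to $\mu_h$, we conclude that

$$\|\Delta\|\le C\|K\Delta\|+C\mathcal E.\tag{9}$$

Next apply (iii), with both signs, to the indicator of each union of consecutive bins. It follows that the integral of $(I+K)\Delta$ over any interval is $O(\mathcal E)$. Thus $\|K(I+K)\Delta\|\le C\mathcal E$.

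Now choose $\ell$ to minimize $\|K\Delta\|=\|K\psi+\ell\|$. Then $\|K\Delta\|=\operatorname{dist}(K\Delta,\mathcal L)\le C\mathcal E$, by (5). So (9) gives $\|\Delta\|\le C|\gamma|\epsilon+C\zeta\|\Delta\|$, and therefore $\|\Delta\|\le C'|\gamma|\epsilon$ for large $n$. Since $\psi$ is strictly increasing, $\gamma>0$. We have proved that $P$ is $O(\epsilon)$-rigid.

**Proof of Theorem 3, case (a).** By Lemma 5, $\nu'=\nu+O(\epsilon)$ for all normals. Apply (4) in $\mathbb R^m$ with $\omega=[w]$. Together with the coordinate signs, this gives $y=z+O(\epsilon)$ for all unit vectors $z\sim y$. Returning to the original coordinates costs a constant factor. ∎

### 4.3. Many mixtures

Here the constants are absolute again.

**Lemma 7.** *Let $r$ be large, and take $Cr^3$ independent uniform directions in $\mathbb R^r$. With probability at least $1-e^{-r^2}$, for every 3-dimensional subspace $V$ and every unit $\omega\in V$, some hyperplane spanned by these directions has a normal with*
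$$|\nu_V|\ge1/r,\qquad|[\nu_V]-\omega|\le e^{-cr}.$$

**Proof.** Put $\eta=e^{-cr}$ and fix $V,\omega$. Let $F$ indicate that $|\nu_V|\ge2/r$ and that $[\nu_V]$ is within $\eta/2$ of $\pm\omega$. The length and direction of $\nu_V$ are independent, so $\mathbb EF$ is of order $\eta^2$. We bound the second moment of $\hat F$ for a group of $16r$ vectors.

The fraction of pairs of $(r-1)$-subsets that share more than $r/2$ vectors is at most $2^r16^{-r/2}=2^{-r}$. These pairs contribute $O(2^{-r}\eta^2)$.

For any other pair, condition on the shared vectors, and let $W$ be their orthogonal complement. The two normals are then the directions of independent standard Gaussian vectors in $W$. The space $W$ is uniformly distributed and has dimension at least $r/2$. By concentration on the sphere, with probability $1-O(e^{-c_0r})$ projection on $W$ preserves at least half the length of every vector of $V$. In that case the Gaussian vectors project to $V$ with covariance between $I/4$ and $I$. So the conditional mean of $F$ is $O(\eta^2)$.

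For small $c$ this gives $\mathbb E\hat F^2=O(\eta^4)$. By the Cauchy–Schwarz inequality, $\hat F>0$ with probability bounded away from zero. Now use $Cr^2$ groups, and take a union bound over an $\eta/(20r)$-net of orthonormal 3-frames. Such a net has $e^{O(r^2)}$ elements. ∎

**Proof of Theorem 3, case (b).** Choose an integer $r\le m$ of order $d$ such that $n-m$ columns suffice for Lemma 7. With probability $1-O(1/m)$, the first $m$ columns have condition number at most $m^3$. This follows from the bound $\mathbb P(\sigma_{\min}(G)\le t/\sqrt m)=O(t)$ for a square standard Gaussian matrix $G$ [15]. Pass to the coordinates of Section 4.1.

Let $S$ be a set of $r$ coordinates. A hyperplane spanned by the $e_i$, $i\notin S$, and by $r-1$ further columns has its normal in $\mathbb R^S$. There it is the normal to the projections of those columns. The directions of these projections become uniform under a linear map of condition number at most $m^3$. So the conclusion of Lemma 7 holds in $\mathbb R^S$ in the form

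$$|\nu_V|\ge m^{-C},\qquad|[\nu_V]-\omega|\le\eta:=m^Ce^{-cr}.\tag{10}$$

It holds for all $S$ at once with probability at least $1-m^re^{-r^2}\ge1-1/m$.

In particular, the normals are $\eta$-dense in the unit sphere of every coordinate 3-space. The arrangement there is $O(\eta)$-fine, and $P$ is $O(\eta)$-dense in the region $|u_i|\le2$. By (3) and monotonicity, for $|t|\le1$, $|v|\le1/4$ and $\sigma=\pm1$,
$$\sigma\big(\psi_1(t)+\psi_2(-t/2+v-\sigma C\eta)+\psi_3(-t/2-v-\sigma C\eta)\big)\le0.$$
The same holds with the indices permuted. Averaging over $v$ gives $\|(I+K)\Delta\|\le C\eta(|\gamma|+\|\Delta\|)$ for $\Delta=\psi-\ell$. Take $\ell\in\mathcal L$ nearest to $\psi$. Then (5) shows that $P$ is $O(\eta)$-rigid. By Lemma 5, $|\nu'-\nu|=O(\sqrt m\,\eta)$ for all normals.

Let $z\sim y$ be unit vectors. Let $S$ contain a largest coordinate of each, so that $|z_S|,|y_S|\ge m^{-1/2}$. Put $\theta=|[z_S]-[y_S]|$, and suppose that $\theta\ge4\eta$. Apply (10) with $\omega=([z_S]-[y_S])/\theta$ and a space $V$ containing $z_S$ and $y_S$. We obtain a normal with
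$$\langle\nu,z\rangle>0,\qquad\langle\nu,y\rangle\le-m^{-O(1)}\theta.$$
But $\langle\nu',y\rangle>0$. So in every case $\theta\le m^{O(1)}\eta$.

Every coordinate belongs to such a set $S$. Comparing it with the largest coordinate of $z$ gives $|y-z|\le m^{O(1)}\eta$. A bound of the same form holds in the original coordinates. It is at most $e^{-c'd}$, because $d\ge C\log m$. ∎

## 5. LIMITS AND EXTENSIONS

### 5.1. Lower bounds

**Theorem 4 (Sharpness).** *Let any $m$ columns of $A$ be independent.*

*(a) If $A$ is $\epsilon$-identifiable, then $\epsilon\ge1/M$. This remains true if only smooth changes of variables $\phi$ are allowed.*

*(b) Let $2\le k\le m-2$. Let $s$ and $\tilde s$ have $k$ nonzero entries and the same sign pattern. Suppose that $As$ and $A\tilde s$ lie in only one of the subspaces spanned by $k$ columns. Then some smooth diffeomorphism of $\mathbb R^m$ preserves all these subspaces and maps $As$ to $A\tilde s$.*

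**Proof.** (a) A generic great circle of $H_I$ meets the other hyperplanes in at most $2(M-1)$ points. So some facet contains a closed arc of length $\pi/M$, with ends $z_0,z_1$. Take a vector field tangent to $H_I$ and supported near this arc. Its flow gives a diffeomorphism $\phi$ that preserves every hyperplane, with $\phi(z_0)=z_1$ and $\phi(2z_1)=2z_1$.

The pair $(f\circ\phi^{-1},A)$ is a representation. Applying (2) at $z_0$ and $2z_1$ gives $2\epsilon\ge|z_0-z_1|\ge2/M$.

(b) Let $I$ be the common support, and let $J$ be another set of $k$ indices. The spans of $A_I$ and $A_J$ meet in dimension $2k-\min(|I\cup J|,m)$. This is at most $k-2$ unless $|I\cup J|=k+1$. In that case the intersection is the span of $A_{I\cap J}$, and it misses the open cone of mixtures with the given sign pattern.

So the other subspaces do not disconnect this cone. Move $As$ to $A\tilde s$ along a path that avoids them, by a flow as in (a). ∎

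Part (a) shows that the exponent in Theorem 1(a) is optimal. Part (b) shows that the sparseness level of [1] is essential: for sparser sources, nothing beyond the sign pattern of a typical source vector can be recovered.

### 5.2. Finite noisy data

**Theorem 5 (Stability).** *In the setting of Theorem 1(a) there is $D=D(m)$ such that the following holds almost surely for all large $n$. Let $f$ and $g$ be $L$-bi-Lipschitz maps of $\mathbb R^m$ onto itself that fix $0$. Let $B$ have at most $n$ columns, and let $\eta\le(nL)^{-D}$. Suppose that $z_1,\dots,z_N$ form an $\eta$-net of the part of $\Sigma(A)$ in the unit ball, and that each $f(z_t)$ is within $\eta$ of $g(\Sigma(B))$.*

*Then $B$ is equivalent to $A$, and the matrix $T$ of Theorem 3 satisfies*
$$\big|[Tg^{-1}f(z)]-[z]\big|\le n^{-(m-1)+\delta}+\frac{(nL)^D\eta}{|z|}\qquad\text{for }0<|z|\le L^{-4}.$$

If $\eta$ is a fixed negative power of $nL$, such a net needs only $(nL)^{O(1)}$ samples.

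**Proof.** Below, $\rho$ denotes quantities of the form $(nL)^{-O(1)}$, with exponents that depend only on $m$. We choose $D$ last.

The nonzero determinants of $m$ normals come from finitely many types of polynomials in the columns. By the Carbery–Wright inequality [16], each has absolute value below $t$ with probability $O(t^{c})$, where $c=c(m)>0$. Thus, almost surely for large $n$, all of them are at least $n^{-O(1)}$ in absolute value. The same lower bound then holds for the nonzero distances from the hyperplanes to the unit extreme rays of chambers. Adding at most $m$ such rays, we find in every chamber and every facet a unit vector at distance at least $\rho$ from all hyperplanes not containing that chamber or facet.

Put $\phi=g^{-1}\circ f$, and let $W$ be the closed ball of radius $L^{-2}$ about $0$. Every point of $W\cap\phi(\Sigma(A))$ is within $2L^2\eta$ of $\Sigma(B)$. Define the *core* of a chamber of $B$ as the set of its points in $W$ that are farther than this from $\Sigma(B)$. A core is convex, so it lies in the image of a single chamber of $A$. (If $B$ has rank below $m$, first enlarge $\Sigma(B)$ to a hyperplane. The next paragraph then gives a contradiction.)

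For each chamber $\mathcal C$ of $A$, the set $\phi(\mathcal C)\cap W$ contains a ball of radius $\rho$. By comparison of volumes, it contains a ball of radius $c\rho/M$ that misses $\Sigma(B)$. So $\phi(\mathcal C)$ contains the core of a chamber $\mathcal C'$ of $B$, and this core contains a ball of radius $\rho$. The map $\mathcal C\mapsto\mathcal C'$ is injective, and by Lemma 1 it is bijective. By convexity, every point of $\overline{\mathcal C'}\cap W$ is within $\eta/\rho$ of the core. Hence

$$\phi(z)\in\overline{\mathcal C'}\cap W\quad\Longrightarrow\quad\operatorname{dist}(z,\mathcal C)\le\eta/\rho.\tag{11}$$

Let $\mathcal C_1$ and $\mathcal C_2$ be adjacent. Take an open ball of radius $\rho$ inside $|z|\le L^{-4}$, centered in their common facet, whose double meets no other hyperplane. By (11), its image meets $\mathcal C_1'$ and $\mathcal C_2'$ and no other chamber. The image is open and connected, so these two chambers are adjacent.

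By Lemma 1 the graphs have equally many edges, so $\mathcal C\mapsto\mathcal C'$ is an isomorphism. The theorem now follows from F2, Theorem 3 and (11). ∎

### 5.3. Bernoulli–Gaussian sources

Theorem 1 also applies when more than $m-1$ sources are sometimes active. Let the entries of $s$ and $s'$ be independent Gaussian variables, each switched off independently with a probability strictly between $0$ and $1$. Let $f$ and $g$ be diffeomorphisms of $\mathbb R^m$, and let $B$ have at most $n$ columns.

The singular parts of the laws of $f(As)$ and $g(Bs')$ have supports $f(\Sigma(A))$ and $g(\Sigma(B))$. If the two laws are equal, then $(g,B)$ is a representation, and (2) holds for the matrices of Theorem 1.

## 6. CONCLUSION

For random, sufficiently overcomplete mixtures with $m-1$ active sources, the topology of the data set reduces nonlinear BSS to the linear problem of [1], up to a gain per sample and a small angular error. For fixed $m$ we found the exact exponent of this error. At lower sparseness levels $2\le k\le m-2$ no such reduction exists.

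These are identifiability results. They use all activity patterns of size $m-1$, and they do not provide an efficient algorithm. When $n$ is proportional to $m$, a gap remains between the upper bound $\exp(-cm^{1/3})$ and the lower bound $\exp(-Cm)$.
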